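# Sufficient dimension reduction under existence alone: the shape of the Hellinger integral and the limits of estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the central subspace exists and the Hellinger integral of order two is finite, the central subspace uniquely maximizes this integral among subspaces of its dimension. This suggests that dimension reduction needs essentially no assumption beyond existence. In this paper we determine how far that is true. First, among regressions with a finite integral in which no $d$-dimensional projection of the $p$ predictors is independent of the response, $1\le d<p$, the possible objective functions on $d$-dimensional subspaces are exactly the bounded lower semicontinuous functions exceeding one. The possible sets of $d$-dimensional dimension reduction subspaces are exactly the $G_\delta$ sets. Second, existence does not make the central subspace estimable. For a family of binary regressions with known structural dimension, smooth links and one known predictor distribution, which has a singular component, no estimator has smaller worst-case limiting risk than a guess that ignores the data. Even the population distribution does not determine the subspace in a Borel measurable way. Finally, when the structural dimension is known, any prescribed modulus of continuity for the link restores consistency for all predictor distributions.

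Key Words: Central Subspace; Consistency; Hellinger Integral; Prescribed Projections; Sufficient Dimension Reduction.

## 1 Introduction

A regression of $Y$ on a $p\times1$ predictor $X$ can be viewed through any subspace $\mathcal S$ of $\mathbb R^p$, by plotting $Y$ against the projection $X_{\mathcal S}$. The view loses nothing when $Y\perp\!\!\!\perp X\mid X_{\mathcal S}$, and $\mathcal S$ is then a dimension reduction subspace. If there is a smallest such subspace, it is the central subspace $\mathcal S_{Y|X}$, and its dimension is the structural dimension (Cook 1996, 1998). Sufficient conditions for existence were given by Cook (1996) and by Yin, Li and Cook (2008).

Methods for estimating $\mathcal S_{Y|X}$ differ in what they assume beyond existence. Inverse methods, such as *sliced inverse regression* (Li 1991), restrict conditional moments of the predictor. Forward methods, such as *minimum average variance estimation* (Xia, Tong, Li and Zhu 2002) and *sliced regression* (Wang and Xia 2008), replace these restrictions by smoothness. Joint methods maximize a measure of dependence between $Y$ and $X_{\mathcal S}$ (Yin and Cook 2005; Hong, Kim and Song 2024). In this last group, Wang, Yin and Critchley (2015) use the *Hellinger integral of order two* $\mathcal H(\mathcal S)$. Assuming only that $\mathcal S_{Y|X}$ exists and that $\mathcal H$ is finite, they show that $\mathcal S_{Y|X}$ is the unique maximizer of $\mathcal H$ in its dimension. They also recover several earlier criteria as weighted forms of $\mathcal H$, and propose a global search of $\mathcal H$ as further work. Consistency theorems for criteria of this kind assume more. For example, Fukumizu, Bach and Jordan (2009) impose a continuity condition in the subspace.

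In this paper, we answer two questions raised by that approach. The first is what the function being searched can look like. For any continuous categorical regression model with a positive predictor density, an arbitrarily small change of the predictor distribution, in the weak topology, raises $\mathcal H$ to any prescribed lower semicontinuous function between its original values and its maximum (Theorem 2). The equality is exact at every point of a given compact set of $d$-dimensional subspaces. This leads to a characterization of the possible objective functions (Theorem 4).

The second question is whether existence suffices for estimation, by any method. It does not, even with known dimension, known predictor distribution and infinitely differentiable links (Theorem 6). Nor is there a Borel criterion for existence itself (Proposition 7). On the other hand, with known dimension, any fixed modulus of continuity for the link suffices, with no condition on the predictor (Theorem 8).

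The closest precedents for the first answer are geometric. Talagrand (1980) prescribed the lengths of all projections of a compact plane set. Falconer (1986), extending Davies (1952), prescribed almost all projections of a set in any dimension. We need to prescribe projected probability densities, uniformly over all subspaces, and Proposition 5 does this. The second answer belongs to the topological study of consistency (Le Cam and Schwartz 1960; Dembo and Peres 1994). Related obstructions are known for testing conditional independence (Shah and Peters 2020; Boeken, Skapinakis, Genin and Mooij 2026; Sutherland 2026). Ours is of a different kind, since it persists when the whole joint distribution is supplied.

Section 2 describes the Hellinger integral as a function of the subspace, and Section 3 treats estimation. Examples follow in Section 4 and a discussion in Section 5. All proofs are in the Appendix.

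## 2 The Hellinger integral as a function of the subspace

### 2.1 Notation and definition

Throughout, $1\le d<p$. Let $\mathcal G_d$ be the compact space of $d$-dimensional subspaces of $\mathbb R^p$, with invariant probability measure $\sigma$. The largest principal angle $\angle$ is a metric on it. Let $\mathcal U_d$ be the set of $p\times d$ matrices with orthonormal columns. Functions on $\mathcal G_d$ are also regarded as functions on $\mathcal U_d$. We write $P_{\mathcal S}$ for the orthogonal projection and $X_{\mathcal S}=P_{\mathcal S}X$. The distribution of $X$ is called the *design*. Convergence and neighborhoods of distributions refer to the weak topology.

The response takes values in a Euclidean space. Let $R$ be the density of the joint law of $(Y,X_{\mathcal S})$ with respect to the product of its marginals. Then $\mathcal H(\mathcal S)=\mathbb E\,R(Y,X_{\mathcal S})$, with $\mathcal H(\mathcal S)=\infty$ if there is no such density. When $\mathcal H(\mathbb R^p)<\infty$,

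$$1\le\mathcal H(\mathcal S)\le\mathcal H(\mathbb R^p).$$

Equality holds on the left exactly when $Y\perp\!\!\!\perp X_{\mathcal S}$, and on the right exactly when $\mathcal S$ is a dimension reduction subspace (Wang, Yin and Critchley 2015, Proposition 2 and Theorem 4).

A *categorical model* is a vector of class probabilities $q_y(x)=\mathbb P(Y=y\mid X=x)$, $y=1,\dots,J$. Under a design $\nu$ its Hellinger integral is

$$\mathcal H_\nu(\mathcal S)=\sum_{y}\frac{\mathbb E_\nu\left[\mathbb E_\nu\{q_y(X)\mid X_{\mathcal S}\}^2\right]}{\mathbb E_\nu q_y(X)},\tag{2.1}$$

classes of probability zero being omitted.

### 2.2 Properties

We begin with the regularity that is always present.

**Proposition 1** *For every regression, $\mathcal H$ is lower semicontinuous on $\mathcal G_d$. It is continuous if $Y$ is categorical and $X$ has a density.*

Our first main result is a converse. It applies to each continuous model separately, since only the design is changed.

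**Theorem 2** *Let $q$ be a continuous categorical model, let $\mu$ be a design with an everywhere positive density, and put $c=\mathcal H_\mu(\mathbb R^p)$. Let $K\subseteq\mathcal G_d$ be compact, and let $h$ be a lower semicontinuous function on $K$ with*

$$\mathcal H_\mu(\mathcal S)<h(\mathcal S)\le c\qquad(\mathcal S\in K).$$

1. *Every neighborhood of $\mu$ contains a design $\nu$ under which the law of $Y$ is unchanged, $\mathcal H_\nu(\mathbb R^p)=c$, and $\mathcal H_\nu(\mathcal S)=h(\mathcal S)$ for every $\mathcal S\in K$.*
2. *If $\sup_Kh<c$, then $\nu$ can be chosen so that, in addition, the central subspace exists and is the same as under $\mu$.*

By Proposition 1, a discontinuous $h$ requires a design without a density. Continuous functions can be approximated with smooth designs.

**Proposition 3** *Let $q$, $\mu$ and $c$ be as in Theorem 2. Let $h$ be continuous with $\mathcal H_\mu\le h\le c$ on $\mathcal G_d$, and let $\epsilon>0$. Every neighborhood of $\mu$ contains a finite mixture $\nu$ of nonsingular normal distributions with $\sup_{\mathcal G_d}|\mathcal H_\nu-h|<\epsilon$. The central subspace exists and is the same under $\mu$ and $\nu$.*

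### 2.3 Links with dimension reduction subspaces

Allowing the model to vary gives two characterizations. Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 4** *Let $1<c<\infty$.*

1. *A function $h:\mathcal G_d\to(1,c]$ is the Hellinger integral of some regression with $\mathcal H(\mathbb R^p)=c$ if and only if it is lower semicontinuous.*
2. *A subset of $\mathcal G_d$ is the set of $d$-dimensional dimension reduction subspaces of some regression with finite Hellinger integral if and only if it is a $G_\delta$ set.*

*In both parts the regression can be taken to follow a continuous categorical model.*

The value one cannot be admitted freely in the first part. If $d\ge2$ and $\mathcal H=1$ outside a small ball of $\mathcal G_d$, then every linear combination of $X$ is independent of $Y$. The Cramér–Wold theorem then gives $\mathcal H\equiv1$.

### 2.4 From projected densities to dependence

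These results rest on a fact that does not involve the response. For a density $\nu$ on $\mathbb R^p$ and $u\in\mathcal U_d$, let $\nu_u$ be the density of $u^TX$. With $\phi$ the standard normal density on $\mathbb R^d$, put

$$\rho(f,g)=\int\min(|f-g|,\phi).$$

This distance metrizes convergence in measure on bounded sets.

**Proposition 5** *For every probability density $\mu$ on $\mathbb R^p$ and every continuous $a:\mathcal G_d\to[0,1]$, there are probability densities $\nu_n\to\mu$ such that*

$$\sup_{u\in\mathcal U_d}\rho\{\nu_{n,u},\,a(u)\mu_u\}\to0.\tag{2.2}$$

In the view $\mathcal S$, a fraction $a(\mathcal S)$ of the distribution thus looks as it did before, and the remainder is concentrated on a set of small volume. If this is done separately in small cells of the predictor space, the concentrated part reveals the cell from which it came. The information lost by the view is therefore multiplied by approximately $a(\mathcal S)$. Theorem 2 follows by repeating the operation infinitely often.

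## 3 Estimation

### 3.1 When only existence is assumed

An estimator is a sequence $\hat{\mathcal S}_n$ of measurable, possibly randomized, $\mathcal G_d$-valued functions of $n$ independent observations. We write $\eta\in\mathcal U_d$ for a basis of a $d$-dimensional central subspace.

**Theorem 6** *For every $1\le d<p$ there are a sub-Gaussian design $\mu$, a subspace $\mathcal S_*\in\mathcal G_d$ and a family $\mathcal P$ of binary regressions, all with design $\mu$, with the following properties.*

1. *For each $P\in\mathcal P$, the central subspace $\mathcal S_P$ exists, has dimension $d$ and satisfies $\angle(\mathcal S_*,\mathcal S_P)\le\pi/4$. Moreover $\mathbb P(Y=1\mid X)=g(\eta^TX)$, where $g$ is infinitely differentiable and uniformly continuous, with values in $[1/4,3/4]$.*
2. *Every estimator satisfies*
$$\sup_{P\in\mathcal P}\ \limsup_{n\to\infty}\ \mathbb E_P\,\angle(\hat{\mathcal S}_n,\mathcal S_P)\ge\pi/4.$$
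3. *Every Borel map $\Psi$ from joint distributions to $\mathcal G_d$ satisfies $\sup_{P\in\mathcal P}\angle\{\Psi(P),\mathcal S_P\}\ge\pi/4$.*

In part 2 the distribution is held fixed as $n$ grows, so the failure is one of ordinary consistency. The bound is sharp, because the constant estimator $\mathcal S_*$ attains it. Pointwise limits of Borel maps are Borel. Part 3 therefore also excludes iterated limits, such as letting the sample size grow first and then sending several tuning parameters to zero in turn.

The objective function itself presents no difficulty here. The regression function can be estimated consistently in $L^2(\mu)$ (Stone 1977), and conditional expectation is a contraction. Substitution in (2.1) thus estimates $\mathcal H$ consistently and uniformly over $\mathcal G_d$. What cannot be found is its unique maximizer.

The same construction limits any attempt to characterize existence.

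**Proposition 7** *For $p\ge2$, the set of distributions on $\mathbb R^p\times\{0,1\}$ for which the central subspace exists is not a Borel set.*

### 3.2 When the link has a modulus of continuity

Fix a continuous increasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$. We say that the link has modulus $\varpi$ if, for some finite $L$, a version of the conditional law of $Y$ satisfies

$$\left|\mathbb E\{\psi(Y)\mid\eta^TX=z\}-\mathbb E\{\psi(Y)\mid\eta^TX=z'\}\right|\le L\varpi(\|z-z'\|)\tag{3.1}$$

for all $z,z'$ and all 1-Lipschitz $\psi$ with $|\psi|\le1$. The constant $L$ need not be known. The choice $\varpi(r)=1/\log(e+1/r)$ covers all Hölder exponents at once.

Choose such functions $\psi_1,\psi_2,\dots$ that determine distributions on the response space. Choose compactly supported continuous functions $\chi_1,\chi_2,\dots$, bounded by one, that determine finite signed measures on $\mathbb R^p$. For an integer $L\ge1$, let $\Theta_L$ consist of all $\theta=(u,g_1,g_2,\dots)$ with $u\in\mathcal U_d$, $|g_l|\le1$ and $|g_l(z)-g_l(z')|\le L\varpi(\|z-z'\|)$. Put

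$$D(\theta)=\sum_{k,l}2^{-k-l}\left|\mathbb E\left[\{\psi_l(Y)-g_l(u^TX)\}\chi_k(X)\right]\right|,$$

and let $D_n$ be its sample version. The Appendix provides constants $\delta_{L,n}$, free of the distribution and tending to zero for each $L$, which eventually bound $\sup_{\Theta_L}|D_n-D|$. The estimator follows the selection principle of Cover (1973) and Dembo and Peres (1994).

1. Find the smallest $L\le n$ with $\min_{\Theta_L}D_n\le\delta_{L,n}$, taking $L=n$ if there is none.
2. Take a measurable minimizer of $D_n$ over that $\Theta_L$, and return the span of its component $u$.

**Theorem 8** *Suppose that the central subspace exists, has known dimension $d$, and that the link has modulus $\varpi$. Then, whatever the design, this estimator converges almost surely to $\mathcal S_{Y|X}$.*

Each link in Theorem 6 has some modulus of continuity. The two theorems together show that it is essential for one modulus to serve the whole family.

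## 4 Examples

### 4.1 Example 1: Logistic regression

Let $\mathbb P(Y=1\mid X=x)=1/(1+e^{-x_1})$, let $\mu$ be standard normal, and let $d=1$. Let $K$ be any compact set of lines other than the first axis, so that $c_0=\max_K\mathcal H_\mu<c$. By Theorem 2, any lower semicontinuous function with values in a compact subinterval of $(c_0,c)$ is exactly the objective on $K$, under a design arbitrarily close to normal. The model remains logistic and the central subspace remains the first axis.

By Proposition 3, a normal mixture design can place local maxima near any finite set of lines, with values as close to $c$ as we wish. A simple link therefore gives no protection against poor starting values.

### 4.2 Example 2: A supremum that is not attained

Let $d=p-1$ and $c=2$, and fix a hyperplane $\mathcal S_0$. Put $h(\mathcal S)=2-\angle(\mathcal S,\mathcal S_0)/4$ for $\mathcal S\ne\mathcal S_0$, and $h(\mathcal S_0)=3/2$. Theorem 4 gives a regression with this objective. No hyperplane is a dimension reduction subspace, so the central subspace exists and equals $\mathbb R^p$. Nevertheless $\sup_{\mathcal G_{p-1}}\mathcal H=\mathcal H(\mathbb R^p)$.

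Hence the continuity of $\mathcal H$ used in Section 2.3 of Wang, Yin and Critchley (2015) is an additional assumption. Without it their Corollary 5(3) and Proposition 6 can fail, even with suprema in place of maxima. Their Theorem 4 is unaffected.

## 5 Discussion

Existence identifies the central subspace as the unique maximizer of the Hellinger integral. It does not provide a regular objective, and it does not provide a consistent estimator. Some condition on the design or on the link is unavoidable, although Theorem 8 shows that a very weak one is enough when the dimension is known.

The results have the following limits. Theorems 2 and 4 prescribe one dimension $d$ at a time. They are population statements, and the fine structure of their designs may be invisible at practical sample sizes. The design in Theorem 6 has disconnected support and a singular component, so that theorem makes no claim about designs with densities. Theorem 8 gives neither a rate nor an efficient algorithm.

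The proof of Theorem 2 treats the loss $\mathbb E\|m(X)-\mathbb E\{m(X)\mid X_{\mathcal S}\}\|^2$ for an arbitrary bounded continuous vector function $m$. It therefore also applies to the excess loss of sliced regression when the slice probabilities are continuous, and to that of least squares when the mean function is bounded and continuous.

## 6 Appendix: Proofs

We first prove Proposition 5, then the remaining results of Section 2, and finally those of Section 3. A density is identified with the measure it defines.

### 6.1 Prescribing projected densities

Call a continuous $a:\mathcal G_d\to[0,1]$ *attainable* if the conclusion of Proposition 5 holds for it and every $\mu$. The distance $\rho$ is bounded by the $L^1$ distance and is subadditive under sums. It does not increase when both arguments are multiplied by a number in $[0,1]$.

It follows that the attainable functions include the constant one and are closed under rotations, convex combinations and uniform limits. They are also closed under products. Indeed, choose $\nu$ for $(\mu,a)$ and then $\nu'$ for $(\nu,b)$, and use

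$$\rho(\nu'_u,ab\mu_u)\le\rho(\nu'_u,b\nu_u)+\rho(\nu_u,a\mu_u).$$

For linearly independent vectors $w_1,\dots,w_{d-1},v,w$, put

$$\Delta_t(u)=\det\{u^Tw_1,\dots,u^Tw_{d-1},u^T(v+tw)\},\qquad0\le t\le1.$$

This is affine in $t$. The product $\Delta_0\Delta_1$ is a nonzero real-analytic function on $\mathcal G_d$, so its zero set is $\sigma$-null. We call $\Lambda=\{\Delta_0\Delta_1\le0\}$ a *lune*. Thus $\mathcal S\in\Lambda$ exactly when $\mathcal S^\perp$ meets $\mathrm{Span}(w_1,\dots,w_{d-1},v+tw)$ nontrivially for some $t\in[0,1]$.

**Lemma 9** *Let $\Lambda$ be a lune, $K$ a compact set on which $\Delta_0\Delta_1\ne0$, and $\mu$ a probability density. There are probability densities $\nu_n\to\mu$ with $\rho\{\nu_{n,u},1_{\Lambda^c}(u)\mu_u\}\to0$ uniformly on $K$.*

*Proof.* We start from a binary-digit construction of the kind used for Besicovitch sets by Sawyer (1987) and Keich (1999). Let $\xi_j$ be uniform on $[0,1]$ and $\varepsilon_l$ uniform on $\{0,1\}$, all independent. For large $N$, put $t_l=\min(l/N,1)$ and

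$$V_N=\sum_{j<d}\xi_jw_j+\sum_{l\ge1}2^{-l}\varepsilon_l(v+t_lw).$$

These vectors are uniformly bounded. Constants $C$ below do not depend on $N$ or on $u$ with span in $K$.

Express $u^TV_N$ in the basis $u^Tw_1,\dots,u^Tw_{d-1},u^Tv$. This change of coordinates and its inverse are uniformly bounded. By Cramer's rule, the last coordinate is $Z_0$, where

$$Z_i=\sum_{l>i}2^{-l}\varepsilon_lc_l,\qquad c_l=\Delta_{t_l}(u)/\Delta_0(u).$$

Given the digits, the other coordinates are uniform on a unit cube.

*Step 1: inside the lune.* Here $\Delta_\tau(u)=0$ for some $\tau\in(0,1)$. With $i=\lfloor N\tau\rfloor$, we have $|c_l|\le C(l-i)/N$ for $l>i$. So $Z_0$ lies in $2^i$ intervals of length at most $C2^{-i}/N$. The support of $u^TV_N$ therefore has volume at most $C/N$.

*Step 2: outside the lune.* Here $C^{-1}\le c_l\le C$ and $|c_l-c_i|\le C|l-i|/N$. Let $f_i$ be the density of $Z_i$, and put $E_i=2^{-i}\|f_i\|_2^2$. For $i\ge N$, the variable $Z_i$ is uniform and $E_i=1/c_N$. Since $f_{i-1}(z)=\{f_i(z)+f_i(z-2^{-i}c_i)\}/2$,

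$$E_{i-1}=E_i+2^{-i}\int f_i(z)f_i(z-2^{-i}c_i)\,dz.\tag{6.1}$$

In particular $E_i$ is nonincreasing in $i$.

The support of $f_i$ lies in $[0,\ell_i]$, where $\ell_i=\sum_{l>i}2^{-l}c_l\le2^{-i}c_i+C2^{-i}/N$. So the integral in (6.1) involves $f_i$ only within $C2^{-i}/N$ of the two endpoints. There is an integer $b\ge1$, with $2^{-b}\le C'/N$, such that $Z_i$ can be this close to the left endpoint only if $\varepsilon_{i+1},\dots,\varepsilon_{i+b}$ are all zero, and to the right endpoint only if they are all one. On each of these end pieces, $f_i$ equals $2^{-b}$ times a translate of $f_{i+b}$.

By the Cauchy–Schwarz inequality the integral is at most $4^{-b}\|f_{i+b}\|_2^2$. Hence

$$E_{i-1}\le E_i+2^{-b}E_{i+b}\le(1+C'/N)E_i,$$

and $E_0\le e^{C'}/c_N$. The other coordinates have conditional density at most one, so the density of $u^TV_N$ has $L^2$ norm at most $C$.

*Step 3: averaging.* Add to $V_N$ independent noise with a smooth density supported within $2^{-N}/N$ of the origin. This preserves the bounds of both steps. Multiply the result by $\delta\in(0,1)$, and call its density $\kappa_N$. Choose probability measures $\alpha_n\to\mu$, with $\alpha_n$ supported on $m_n$ points, and put

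$$\lambda_n=\alpha_n*\kappa_{nm_n},\qquad \beta_n=(\alpha_n-\mu)*\kappa_{nm_n}.$$

On $K\cap\Lambda$, the support of $\lambda_{n,u}$ has volume at most $C/n$. On $K\setminus\Lambda$, we have $\|\beta_{n,u}\|_2\le C_\delta$.

The Fourier transforms of the $\beta_n$ are bounded by two and tend to zero locally uniformly. Each of them also decays rapidly at infinity. By Plancherel's identity, $\langle\beta_{k,u},\beta_{n,u}\rangle\to0$ uniformly in $u$ as $n\to\infty$, for each fixed $k$. Given $M$, we can therefore choose arbitrarily large $n_1<\dots<n_M$ such that the average of the $\beta_{n_j,u}$ has squared $L^2$ norm at most $2C_\delta^2/M$ on $K\setminus\Lambda$.

Let $\nu$ be the average of the $\lambda_{n_j}$. Since $\rho(f,0)\le\int(|f|\phi)^{1/2}\le C\|f\|_2^{1/2}$,

$$\rho(\nu_u,\mu_u)\le C'_\delta M^{-1/4}+\sup_N\|\mu*\kappa_N-\mu\|_1\quad\text{on }K\setminus\Lambda,$$

while $\rho(\nu_u,0)\le CM/n_1$ on $K\cap\Lambda$. Each $\kappa_N$ is supported within $C\delta$ of the origin. Taking $\delta$ small, then $M$ large, and then $n_1$ large makes both errors small and $\nu$ close to $\mu$. $\square$

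For a continuous probability density $\zeta$ on the orthogonal group, write $(\zeta*a)(\mathcal S)=\int\zeta(Q)a(Q^{-1}\mathcal S)\,dQ$. For bounded measurable $a$ this is continuous, and

$$\|\zeta*a\|_\infty\le\|\zeta\|_\infty\|a\|_{L^1(\sigma)}.\tag{6.2}$$

**Lemma 10** *For every lune $\Lambda$, the function $\zeta*1_{\Lambda^c}$ is attainable. For every open neighborhood $O$ of a point $\mathcal S_0\in\mathcal G_d$, some attainable function equals one at $\mathcal S_0$ and vanishes outside $O$.*

*Proof.* Fix $\epsilon>0$. Choose a compact $K\subseteq\{\Delta_0\Delta_1\ne0\}$ and continuous $a,b:\mathcal G_d\to[0,1]$ such that $a=1_{\Lambda^c}$ on $K$, $b=1$ off $K$, and $\int b\,d\sigma<\epsilon$. Choose finitely many orthogonal matrices $Q_i$ and probability weights such that the weighted averages of $a(Q_i^{-1}\cdot)$ and $b(Q_i^{-1}\cdot)$ are uniformly within $\epsilon$ of $\zeta*a$ and $\zeta*b$.

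Apply Lemma 9 to each pair $(Q_i\Lambda,Q_iK)$, and mix the resulting densities with these weights. For any $\mathcal S$, the indices with $\mathcal S\notin Q_iK$ have total weight at most $(1+\|\zeta\|_\infty)\epsilon$, by (6.2). Their $L^1$ contribution to the error is at most twice that weight. The errors from the other indices tend to zero uniformly. Also $\|\zeta*a-\zeta*1_{\Lambda^c}\|_\infty\le\|\zeta\|_\infty\epsilon$. Letting $\epsilon\to0$ proves the first assertion.

Now let $\mathcal S\ne\mathcal S_0$, with bases $u$ and $u_0$. Choose $v\in\mathcal S^\perp\setminus\mathcal S_0^\perp$. For generic $w_1,\dots,w_{d-1},w$, both $u_0^T(w_1,\dots,w_{d-1},v)$ and $u^T(w_1,\dots,w_{d-1},w)$ are nonsingular. Consider the lune obtained by moving the last vector from $v-\epsilon w$ to $v+\epsilon w$. For small $\epsilon$, it has $\mathcal S$ in its interior and $\mathcal S_0$ in its complement. If $\zeta$ is supported near the identity, then $\zeta*1_{\Lambda^c}$ vanishes near $\mathcal S$ and equals one at $\mathcal S_0$. By compactness, a finite product of such functions vanishes outside $O$. $\square$

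The next lemma is an approximate form of the theorem of Falconer (1986). We include a short derivation from Lemma 10. Approximation of sets refers to the invariant measure of the symmetric difference.

**Lemma 11** *Let $1\le j<s$. Every Borel set of $j$-dimensional subspaces of $\mathbb R^s$ can be approximated by finite unions of sets $\{\mathcal N:\mathcal N\cap\Gamma\ne\emptyset\}$, where $\Gamma$ is a closed $(s-j)$-dimensional cube in the hyperplane $\{x_s=1\}$.*

*Proof.* The case $j=1$ is immediate, so let $j\ge2$ and $k=s-j$. Identify the hyperplane with $\mathbb R^{s-1}$. Almost every $\mathcal N$ meets it in a flat $\{x:P_\Pi x=z\}$, where $\Pi$ is a $k$-dimensional subspace and $z\in\Pi$. In these smooth coordinates, the invariant measure is absolutely continuous with respect to $d\Pi\,dz$.

The approximable sets are closed under countable unions and limits in measure. A flat of codimension $k$ that meets a full-dimensional cube meets one of its $k$-dimensional faces, as one sees by taking an extreme point of the intersection. Hence the flats meeting a given open set form an approximable set.

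Apply the definition of attainability with $(k,s-1)$ in place of $(d,p)$. Let $a$ be attainable, let $\mu$ be uniform on an open ball $B$, and take $\nu_n$ as in (2.2). Place open balls of radius $r$ at the points of a Poisson process with intensity $T\nu_n/v_r$, where $v_r$ is the volume of a $k$-dimensional ball of radius $r$. The flat $(\Pi,z)$ misses all these balls with probability

$$\exp\left[-T\,\nu_n\{x:\|P_\Pi x-z\|<r\}/v_r\right].$$

As $r\to0$, this tends almost everywhere to $\exp\{-T\nu_{n,\Pi}(z)\}$, where $\nu_{n,\Pi}$ is the projected density. As $n\to\infty$, that tends in measure to $\exp\{-Ta(\Pi)\mu_\Pi(z)\}$. As $T\to\infty$, the limit is the indicator of the complement of

$$W=\{(\Pi,z):a(\Pi)>0,\ z\in P_\Pi B\}.$$

So the set of flats that are hit differs from $W$ by a set of arbitrarily small expected measure, and $W$ is approximable. By Lemma 10, the sets $W$ form a base for the topology on flats. Thus all open sets, and hence all Borel sets, are approximable. $\square$

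**Proof of Proposition 5.** We first show that every Borel subset of $\mathcal G_d$ can be approximated by finite unions of lunes. Apply Lemma 11 to $\mathcal S^\perp$, with $(j,s)=(p-d,p)$. It then suffices to treat a set $\{\mathcal S:\mathcal S^\perp\cap\Gamma\ne\emptyset\}$, where $F=\mathrm{Span}(\Gamma)$ has dimension $d+1$.

For almost every $\mathcal S$, the intersection $\mathcal S^\perp\cap F$ is a line, whose orthogonal complement in $F$ is $P_F\mathcal S$. By invariance, $P_F\mathcal S$ is uniformly distributed among the hyperplanes of $F$. Our set is determined by this hyperplane. Apply Lemma 11 again, in $F$, with $(j,s)=(d,d+1)$. It remains to treat the sets

$$\{\mathcal S:z_t\in P_F\mathcal S\text{ for some }t\in[0,1]\},\qquad z_t=(1-t)z_0+tz_1,$$

with $z_0,z_1\in F$ linearly independent.

For almost every $\mathcal S$, the condition $z_t\in P_F\mathcal S$ says that $\mathcal S^\perp$ meets $F\cap z_t^\perp$ nontrivially. The latter space is spanned by $F\cap z_0^\perp\cap z_1^\perp$ and $Qz_t$, where $Q$ is a quarter turn of $\mathrm{Span}(z_0,z_1)$. Since $Qz_t$ is affine in $t$, the set is a lune up to a null set.

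Now consider the $L^1(\sigma)$ closure of the attainable functions. It is convex and closed under products. By Lemma 10, with $\zeta$ concentrating at the identity, it contains every $1_{\Lambda^c}$. It therefore contains all indicators, and hence all measurable functions with values in $[0,1]$.

Finally, let $a$ be continuous, and let attainable $a_n$ converge to it in $L^1(\sigma)$. Each $\zeta*a_n$ is a uniform limit of convex combinations of rotations of $a_n$, so is attainable. By (6.2), $\zeta*a$ is attainable. It converges uniformly to $a$ as $\zeta$ concentrates at the identity. $\square$

### 6.2 Prescribing the Hellinger integral

For a bounded measurable vector function $m$ and a finite measure $\nu$, define

$$e(\nu;\mathcal S)=\inf_g\int\|m(x)-g(P_{\mathcal S}x)\|^2\,d\nu(x),$$

the infimum being over bounded continuous $g$. For a probability measure, this is the expected conditional variance of $m(X)$ given $X_{\mathcal S}$. We use the following facts.

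- The quantity $e$ is nondecreasing and positively homogeneous in $\nu$.
- It is Lipschitz in total variation, uniformly in $\mathcal S$, because we may require $\|g\|_\infty\le\|m\|_\infty$.
- For continuous $m$, it is jointly upper semicontinuous in $(\nu,\mathcal S)$, being an infimum of continuous functions.

We also need a discretization. Partition $\mathbb R^p$ into Borel sets $C_1,\dots,C_k$ with $\|m-m_i\|\le\epsilon$ on $C_i$, for suitable vectors $m_i$. For nonnegative integrable $f^1,\dots,f^k$ on $\mathbb R^d$, put

$$\Phi(f^1,\dots,f^k)=\int\frac{\sum_{i<j}\|m_i-m_j\|^2f^if^j}{\sum_lf^l},$$

with $0/0=0$. Suppose $\nu=\sum_i\nu^i$ is a sum of nonnegative densities, and attach to each point the label $I$ of its summand. Then $\Phi(\nu^1_u,\dots,\nu^k_u)$ is the squared $L^2$ distance from $m_I$ to the functions of $u^TX$. The triangle inequality gives

$$\left|e(\nu;u)^{1/2}-\Phi(\nu^1_u,\dots,\nu^k_u)^{1/2}\right|\le\Big(\sum_i\int\|m-m_i\|^2d\nu^i\Big)^{1/2}.\tag{6.3}$$

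The integrand of $\Phi$ is Lipschitz in each argument, and is at most $C\sum_{j\ne i}f^j$ for each $i$. Replacing $f^i$ by $\tilde f^i$ therefore changes $\Phi$ by at most

$$C\int\min\Big(|f^i-\tilde f^i|,\sum_{j\ne i}f^j\Big)\le CM\rho(f^i,\tilde f^i)+C\int\Big(\sum_{j\ne i}f^j-M\phi\Big)_+\tag{6.4}$$

for every $M\ge1$. If the other arguments range over a compact subset of $L^1$, this change tends to zero uniformly as $\rho(f^i,\tilde f^i)\to0$.

**Proof of Proposition 1.** Let $Y'$ be a copy of $Y$ independent of $X$. The variational formula for the $\chi^2$ divergence gives

$$\mathcal H(\mathcal S)=\sup_g\left[2\mathbb E\,g(Y,X_{\mathcal S})-\mathbb E\,g(Y',X_{\mathcal S})^2\right]$$

over bounded continuous $g$. Each bracket is continuous in $\mathcal S$, which proves lower semicontinuity.

For any density $\nu$, the map $u\mapsto\nu_u$ is continuous into $L^1$. This is because rotations act continuously on $L^1$ and marginalization is a contraction. Take $\nu^i=1_{C_i}\nu$ in (6.3) and let $\epsilon\to0$. Then $e(\nu;\cdot)$ is a uniform limit of continuous functions. With $m_y=q_y/(\mathbb E_\nu q_y)^{1/2}$, formula (2.1) reads

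$$\mathcal H_\nu(\mathcal S)=\mathbb E_\nu\|m\|^2-e(\nu;\mathcal S).\tag{6.5}$$

This proves continuity. $\square$

**Lemma 12** *Let $m$ be bounded and continuous, let $\alpha$ and $\beta$ be nonnegative integrable functions on $\mathbb R^p$, and let $a:\mathcal G_d\to[0,1]$ be continuous. There are nonnegative integrable $\beta_n\to\beta$, with the same mass as $\beta$, such that*

$$\sup_{\mathcal S\in\mathcal G_d}\left|e(\alpha+\beta_n;\mathcal S)-e\{\alpha+a(\mathcal S)\beta;\mathcal S\}\right|\to0.$$

*Proof.* Let $\alpha^i,\beta^i$ be the restrictions to $C_i$. By (6.3), $e\{\alpha+a(u)\beta;u\}$ is uniformly within $O(\epsilon)$ of $\Phi$ evaluated at the arguments $\alpha^i_u+a(u)\beta^i_u$.

For $i=1,\dots,k$ in turn, replace the $i$th argument by $\alpha^i_u+\tilde\beta^i_u$. Here $\tilde\beta^i$ is supplied by Proposition 5, after normalizing the mass of $\beta^i$; it is zero if $\beta^i$ is zero. At each replacement, the other arguments have already been fixed as continuous functions of $u$, so they range over a compact subset of $L^1$. By (6.4), the change in $\Phi$ can be made less than $\epsilon/k$, uniformly in $u$. At the same time $\tilde\beta^i$ can be made arbitrarily close to $\beta^i$.

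Since $m$ is bounded and continuous, the right side of (6.3) for the summands $\alpha^i+\tilde\beta^i$ remains $O(\epsilon)$. Thus $\sum_i\tilde\beta^i$ gives an error $O(\epsilon)$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 2.** Fix $m_y=q_y/(\mathbb E_\mu q_y)^{1/2}$ and put $r=c-h$. Then $r$ is upper semicontinuous, and there is $\delta\in[0,1)$ with

$$\delta\,e(\mu;\cdot)\le r<e(\mu;\cdot)\quad\text{on }K.$$

If $\sup_Kh<c$, take $\delta>0$. Choose continuous functions $r_1>r_2>\cdots$ on $K$ that decrease pointwise to $r$. By compactness, after discarding finitely many we have $r_1<e(\mu;\cdot)$. For a probability measure $\lambda$, write $E_\lambda(\mathcal S)=e\{\delta\mu+(1-\delta)\lambda;\mathcal S\}$.

Let $f$ be a vector of functions forming a basis for the span of $1$, $\|m\|^2$ and the components of $m$. The matrix $\mathbb E_\mu ff^T$ is nonsingular, because $f$ is continuous and $\mu$ is positive. Choose a closed Prokhorov ball $\mathcal B_0$ about $\mu$, as small as desired, on which $\mathbb E_\lambda ff^T$ is nonsingular. Put $\lambda_0=\mu$. We construct probability densities $\lambda_n$ with

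$$r_{n+1}<E_{\lambda_n}<r_n\text{ on }K,\qquad\mathbb E_{\lambda_n}f=\mathbb E_\mu f,\tag{6.6}$$

together with nested closed balls $\mathcal B_n$ centered at $\lambda_n$.

Suppose $\lambda_{n-1}$ and $\mathcal B_{n-1}$ have been chosen. For each $\mathcal S\in K$, the function

$$a\mapsto e\{\delta\mu+a(1-\delta)\lambda_{n-1};\mathcal S\},\qquad0\le a\le1,$$

is continuous and nondecreasing. It starts below $r_{n+1}(\mathcal S)$ and ends above $r_n(\mathcal S)$. The values of $a$ that put it strictly between these bounds form a nonempty interval, and each such value also works near $\mathcal S$. A partition of unity gives a continuous choice $a(\mathcal S)$ on $K$, which we extend to $\mathcal G_d$.

Lemma 12 now provides densities $\lambda$ arbitrarily close to $\lambda_{n-1}$ that satisfy the inequalities in (6.6) with a fixed margin. Multiply $\lambda$ by

$$1+f^T(\mathbb E_\lambda ff^T)^{-1}(\mathbb E_\mu f-\mathbb E_\lambda f).$$

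This factor restores the expectations of $f$, including the total mass. It tends uniformly to one as $\lambda\to\lambda_{n-1}$. We thus obtain $\lambda_n$ satisfying (6.6) in the interior of $\mathcal B_{n-1}$.

By upper semicontinuity and compactness, the set $\{\lambda:E_\lambda<r_n\text{ on }K\}$ is open. Choose $\mathcal B_n$ inside it and inside $\mathcal B_{n-1}$, with positive radius at most $1/n$.

By completeness, the $\lambda_n$ converge to some $\lambda$ lying in every $\mathcal B_n$. Hence $E_\lambda\le\inf_nr_n=r$ on $K$. Upper semicontinuity gives the reverse inequality, $E_\lambda\ge\limsup_nE_{\lambda_n}=r$. Put $\nu=\delta\mu+(1-\delta)\lambda$. Since $\mathbb E_\nu f=\mathbb E_\mu f$, the class probabilities and $\mathcal H(\mathbb R^p)$ are unchanged. Now (6.5) gives $\mathcal H_\nu=h$ on $K$.

For the second part, consider any design that dominates a positive density. If $\mathcal S$ is a dimension reduction subspace, then $q$ agrees Lebesgue almost everywhere with a function of $P_{\mathcal S}x$. By continuity, $q$ is invariant under translations in $\mathcal S^\perp$. The converse is immediate. The central subspace is therefore the orthogonal complement of the linear space

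$$\{v:q(x+tv)=q(x)\text{ for all }x,t\}.$$

This applies to $\mu$, and to $\nu$ when $\delta>0$. $\square$

**Proof of Proposition 3.** With the same $m$, apply Lemma 12 to $\alpha=0$, $\beta=\mu$ and

$$a=\frac{c-h}{e(\mu;\cdot)+\epsilon/2}.$$

Then $a\,e(\mu;\cdot)$ is within $\epsilon/2$ of $c-h$. The class probabilities and the expectation of $\|m\|^2$ converge along $\beta_n$. So (2.1) gives $\limsup_n\sup_{\mathcal G_d}|\mathcal H_{\beta_n}-h|\le\epsilon/2$. Now approximate $\beta_n$ in $L^1$ by a finite normal mixture. The assertion about the central subspace follows from the last paragraph of the preceding proof. $\square$

**Proof of Theorem 4.** Necessity in part 1 is Proposition 1. For sufficiency, note that $\min h>1$. By Theorem 2 with $K=\mathcal G_d$, it is enough to find a continuous model with $\mathcal H_\mu(\mathbb R^p)=c$ and $\mathcal H_\mu<\min h$ on $\mathcal G_d$, where $\mu$ is standard normal.

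Take an integer $J>c$. By smoothing the indicators of $J$ equal arcs, obtain a continuous 1-periodic probability vector $(\tau_1,\dots,\tau_J)$ with

$$\sum_y\int_0^1\tau_y^2\Big/\int_0^1\tau_y>c.$$

Put $q_y(x)=\tau_y(N\|x\|^2)$. Given $X_{\mathcal S}$, the variable $\|X\|^2$ is a translate of a $\chi^2_{p-d}$ variable. By the Riemann–Lebesgue lemma, $N\|X\|^2$ modulo one is conditionally asymptotically uniform, uniformly in the translation. For large $N$ we therefore have $\mathcal H_\mu<\min h$ on $\mathcal G_d$ and $\mathcal H_\mu(\mathbb R^p)>c$. Replacing $q$ by $\mathbb E_\mu q+b(q-\mathbb E_\mu q)$ multiplies $\mathcal H_\mu-1$ by $b^2$. A suitable $b\in(0,1)$ gives the required model.

For part 2, the set in question is $\bigcap_n\{\mathcal H>\mathcal H(\mathbb R^p)-1/n\}$, which is $G_\delta$. Conversely, given open sets $O_n$, apply part 1 with $c=2$ and $h=2-\sum_{n\ge1}2^{-n-1}1_{O_n^c}$. $\square$

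### 6.3 Estimation under existence alone

**The design.** For $t\in[0,1)$, let $v(t)=(\cos\pi t,\sin\pi t)^T$ and $b(t)=(\sin\pi t,-\cos\pi t)^T$. List as $I_1,I_2,\dots$ all rational singletons in $[0,1)$ and all open subintervals of $(0,1)$ with rational endpoints and length at most $1/2$.

For each $i$, choose plane sets $A_i,B_i$ with disjoint closures, within distance $1/10$ of $(i,0)$. We require the lines joining $A_i$ to $B_i$ to have exactly the directions $v(t)$, $t\in I_i$. For a singleton, take two points. For an interval of length $\ell$ and midpoint $t$, take two open discs whose centers differ by $s\,v(t)$ and whose radii are $(s/2)\sin(\pi\ell/2)$, with $s$ small.

Let $\mu_0$ be the mixture of the uniform distributions on all the $A_i$ and $B_i$, with weights proportional to $e^{-i^2}$. The design $\mu=\mu_0\otimes N(0,I_{p-2})$ is sub-Gaussian.

Write $x=(x',x'',x''')\in\mathbb R^2\times\mathbb R^{d-1}\times\mathbb R^{p-d-1}$. For $\omega\subseteq\mathbb N$, let $P_\omega$ have design $\mu$ and

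$$\mathbb P(Y=1\mid X=x)=\tfrac14+\sum_{i\in\omega}2^{-i-1}1_{B_i}(x')+\tfrac14e^{-\|x''\|^2}.\tag{6.7}$$

With subsets of $\mathbb N$ identified with points of $2^{\mathbb N}$, the map $\omega\mapsto P_\omega$ is continuous in total variation. Put

$$T(\omega)=[0,1)\setminus\bigcup_{i\in\omega}I_i,\qquad\mathcal S(t)=\mathrm{Span}\{b(t)\}\times\mathbb R^{d-1}\times\{0\}.$$

**Lemma 13**

1. *If $w=(w',w'',w''')$ is orthogonal to a dimension reduction subspace of $P_\omega$, then $w''=0$, and $w'$ is zero or parallel to $v(t)$ for some $t\in T(\omega)$.*
2. *If $t\in[1/4,3/4]$ lies outside the closure of $I_i$ for each $i\in\omega$, then $\mathcal S(t)$ is a dimension reduction subspace, with a link as in Theorem 6(1).*

*Proof.* In part 1, the function (6.7) agrees $\mu$-almost everywhere with a function invariant under translations along $w$. If $A_i$ is a disc, then $\mu$ is equivalent to Lebesgue measure on $A_i\times\mathbb R^{p-2}$. Small translations within this set show that $w''=0$.

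Suppose that $w'\ne0$ is parallel to $v(t)$, with $t\in I_i$ and $i\in\omega$. For some $s$, the set $A=A_i\cap(B_i-sw')$ is an atom or a nonempty open set. Translation by $sw$ carries the restriction of $\mu$ to $A\times\mathbb R^{p-2}$ to a measure equivalent to its restriction to $(A+sw')\times\mathbb R^{p-2}$. So (6.7) is almost surely unchanged by this translation on $A\times\mathbb R^{p-2}$. But it increases by $2^{-i-1}$, a contradiction.

In part 2, the compact sets $b(t)^T\bar A_i$ and $b(t)^T\bar B_i$ lie within $1/10$ of $i\sin\pi t$, and $\sin\pi t>0.7$. For $i\in\omega$ the two sets are disjoint. Choose a smooth $g_i:\mathbb R\to[0,1]$, supported within $1/5$ of $i\sin\pi t$, equal to zero on the first set and one on the second. The sum in (6.7) is almost surely $\sum_{i\in\omega}2^{-i-1}g_i\{b(t)^Tx'\}$. As a function of $b(t)^Tx'$, this is smooth, lies in $[0,1/4]$ and vanishes at infinity. In particular it is uniformly continuous. $\square$

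**Coding Borel sets.** We use three standard facts (Kechris 1995, Theorems 13.7, 22.4 and 14.2).

- Every Borel subset of $2^{\mathbb N}$ is a one-to-one continuous image of a closed subset of $\mathbb N^{\mathbb N}$.
- For every countable ordinal $\alpha\ge1$, some Borel subset of $2^{\mathbb N}$ is not in the Borel class $\boldsymbol\Sigma^0_\alpha$.
- Some continuous image of $\mathbb N^{\mathbb N}$ in $2^{\mathbb N}$ is not Borel.

The irrationals in any nondegenerate interval are homeomorphic to $\mathbb N^{\mathbb N}$. The argument below adapts Becker's proof that trees with one branch and trees with no branch cannot be separated by a Borel set (see Kechris 1995, Section 35).

For a compact $F\subseteq2^{\mathbb N}\times[1/4,3/4]$ with sections $F_z$, let $\omega_F(z)$ consist of the indices of all singletons and of all intervals whose closures miss $F_z$. Then

$$T\{\omega_F(z)\}=F_z\setminus\mathbb Q,\tag{6.8}$$

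and every point of this set satisfies the condition of Lemma 13(2).

By compactness, each set $\{z:i\in\omega_F(z)\}$ is open. Preimages of open sets under $\omega_F$ are therefore countable unions of closed sets. By induction, preimages of $\boldsymbol\Sigma^0_\alpha$ sets are in $\boldsymbol\Sigma^0_{1+\alpha}$. The important point is that this bound does not depend on $F$.

**Proof of Theorem 6.** Let $\mathcal P$ consist of the $P_\omega$ for which $T(\omega)$ is a single point $t$ satisfying the condition of Lemma 13(2). By that lemma, $\mathcal S(t)$ is a dimension reduction subspace contained in all others. Part 1 follows, with $\mathcal S_*=\mathcal S(1/2)$.

Put $\mathcal S_0=\mathcal S(1/4)$ and $\mathcal S_1=\mathcal S(3/4)$. For part 2, define

$$R_j(\omega)=\limsup_n\mathbb E_{P_\omega}\angle(\hat{\mathcal S}_n,\mathcal S_j),\qquad j=0,1.$$

For part 3, define $R_j(\omega)=\angle\{\Psi(P_\omega),\mathcal S_j\}$ instead. In either case $R_j$ is Borel, and the triangle inequality gives $R_0+R_1\ge\pi/2$. The set $\Omega=\{R_0<\pi/4\}$ belongs to some $\boldsymbol\Sigma^0_\alpha$. Choose a Borel set $C\subseteq2^{\mathbb N}$ outside $\boldsymbol\Sigma^0_{1+\alpha}$.

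Fix a rational $\epsilon\in(0,1/4)$, and let $J_0=[1/4,1/4+\epsilon]$ and $J_1=[3/4-\epsilon,3/4]$. There are continuous bijections $f_0$ and $f_1$, from relatively closed subsets of $J_0\setminus\mathbb Q$ and $J_1\setminus\mathbb Q$, onto $C$ and its complement respectively. Let $F$ be the closure of the set of all pairs $(f_j(t),t)$. Taking the closure adds only pairs whose second coordinate is rational. So each $F_z$ has exactly one irrational point, which lies in $J_0$ when $z\in C$ and in $J_1$ otherwise. By (6.8), $P_{\omega_F(z)}\in\mathcal P$ for every $z$.

By the choice of $C$, we have $C\ne\omega_F^{-1}(\Omega)$. There is therefore a $z$ for which one of the following holds.

- We have $z\in C$ and $R_0\{\omega_F(z)\}\ge\pi/4$. The central subspace is then within angle $\pi\epsilon$ of $\mathcal S_0$.
- We have $z\notin C$ and $R_0\{\omega_F(z)\}<\pi/4$. Then $R_1\{\omega_F(z)\}>\pi/4$, and the central subspace is within angle $\pi\epsilon$ of $\mathcal S_1$.

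In both cases the error at $P_{\omega_F(z)}$ is at least $\pi/4-\pi\epsilon$. Let $\epsilon\to0$. $\square$

**Proof of Proposition 7.** Take $d=1$, and let $C\subseteq2^{\mathbb N}$ be a continuous image of $\mathbb N^{\mathbb N}$ that is not Borel. Construct $F$ as above, now from continuous surjections $f_j:J_j\setminus\mathbb Q\to C$ for both $j=0$ and $j=1$.

If $z\in C$, then (6.8) and Lemma 13 give two distinct lines that are dimension reduction subspaces of $P_{\omega_F(z)}$. Their intersection $\{0\}$ is not one, so there is no central subspace. If $z\notin C$, then $T\{\omega_F(z)\}$ is empty. Every dimension reduction subspace then contains the first coordinate plane, which is consequently the central subspace.

The Borel map $z\mapsto P_{\omega_F(z)}$ thus pulls the set in question back to the complement of $C$. That set cannot be Borel. $\square$

**Proof of Theorem 8.** By the Arzelà–Ascoli theorem, $\Theta_L$ is compact under convergence of $u$ and locally uniform convergence of each $g_l$. Both $D$ and $D_n$ are continuous on it. If $D(\theta)=0$, then $\mathbb E\{\psi_l(Y)\mid X\}=g_l(u^TX)$ for all $l$. So $\mathrm{Span}(u)$ is a dimension reduction subspace of dimension $d$, and equals $\mathcal S_{Y|X}$.

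For fixed $L,k,l$, the integrands in $D$ form a totally bounded set in the supremum norm, because $\chi_k$ has compact support. Truncating the series and applying Hoeffding's inequality on finite nets gives

$$\mathbb P\Big(\sup_{\Theta_L}|D_n-D|>\epsilon\Big)\le C_{L,\epsilon}\exp(-c_1n\epsilon^2),$$

where $c_1>0$ and $C_{L,\epsilon}$ do not depend on the distribution. Choose $\delta_{L,n}\to0$ so slowly that the right side, at $\epsilon=\delta_{L,n}$, is eventually at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely, for each $L$ we have $\sup_{\Theta_L}|D_n-D|\le\delta_{L,n}$ for all large $n$.

By (3.1), there is a smallest $L_0$ with $\min_{\Theta_{L_0}}D=0$. Almost surely, the first step eventually accepts $L_0$ and rejects each of the finitely many smaller values. Every limit point of the minimizers in the second step is then a zero of $D$. Their spans therefore converge to $\mathcal S_{Y|X}$. $\square$
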